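\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Oh}{\widehat{O}}
\newcommand{\one}{\mathbf{1}}

\title{Depth Compresses Every Constant-Depth ReLU Network\\ of Superlinear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ReLU networks can memorize $N$ labels with about $\sqrt N$ parameters. We show that a polynomial saving is available for every constant-depth computation of superlinear size. For each $L$ there is $\epsilon>0$ such that any network of depth $L$, with $d$ inputs, $P>d$ parameters, arbitrary connectivity and moderate precision, is simulated exactly by a deep ReLU network with $d^{\epsilon}P^{1-\epsilon+o(1)}$ parameters. The main tool is an optimal extension of the memorization bound from tables to computations. Any $q$ sums with $S$ terms in total, where each term is a small formula in $d$ input bits, can be computed with $(\sqrt S+d+q)^{1+o(1)}$ parameters. For such sums we also obtain the optimal trade-offs with depth and bit complexity, up to subpolynomial factors.
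\end{abstract}

\section{Introduction}

The usual evidence that depth makes neural networks more efficient is a separation theorem: one exhibits a function that has a small deep network and no small shallow one \cite{ES16,Tel16,Saf26}. Such a theorem says nothing about any other function. In particular, it does not tell us whether a given shallow network could be replaced by a smaller deep one.

Memorization is a setting where more is known. Vardi, Yehudai and Shamir \cite{VYS21} proved that any labeling of $N$ separated points is realized by a deep ReLU network with $\tilde O(\sqrt N)$ parameters, whereas at constant depth most labelings need $\tilde\Omega(N)$. Their network writes the data into about $\sqrt N$ long weights, selects the one weight that is relevant to the input, and extracts its bits. This works because a table lookup needs only one entry of the table. The output of a general network may depend on all of its weights, and on as many nonlinear operations, for every input. A smaller network cannot extract all these weights, and it does not have enough neurons to perform these operations one by one. This leads to the following question:

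\begin{quote}
\emph{Is the saving of parameters a special property of table lookup, or does depth reduce the size of every shallow network?}
\end{quote}

There is one obvious exception, since a network that depends on $d$ inputs needs $d$ parameters at any depth. We show that, for polynomial savings, this is the only exception.

\begin{theorem}[informal statement]\label{thm:informal}
For every $L$ there is $\epsilon>0$ such that the following holds. Let $\Ncal:\reals^d\to\reals$ be any ReLU network of depth $L$ with $P>d$ parameters, whose inputs and weights are integers of $P^{o(1)}$ bits. Then a deep ReLU network with $d^{\epsilon}P^{1-\epsilon+o(1)}$ parameters computes the same function.
\end{theorem}

Thus, if the smallest such network for a function has $P\ge d^{1+\Omega(1)}$ parameters, then the function has a deep network with $P^{1-\Omega(1)}$ parameters. We assume nothing about the connectivity of $\Ncal$. It may have $\Theta(P)$ neurons, and then the new network has polynomially fewer parameters than $\Ncal$ has neurons. For real inputs and bounded real weights there is an approximate version, which holds under every input distribution (Corollary~\ref{cor:real}).

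Our exponent $\epsilon=2^{-O(L^2)}$ is small, and we do not claim that it is optimal. It is derived from a result that is optimal (Theorem~\ref{thm:sums}). Consider $q$ sums with $S$ terms altogether, where each term is a small formula in an arbitrary subset of $d$ input bits. We compute all the sums with
\[
(\sqrt S+d+q)^{1+o(1)}
\]
parameters. Memorization is the special case of one sum in which at most one term is non-zero. The contributions of $d$ and $q$ are \emph{additive}. This allows us to apply the result in the middle of a network, where the numbers of inputs and outputs can both be close to $S$. When every hidden neuron has fan-in at most $P^{o(1)}$ or at least $\sqrt P$, it gives the optimal size $(\sqrt P+d)^{1+o(1)}$ (Theorem~\ref{thm:gap}).

Like the networks of \cite{VYS21}, ours have polynomially large depth and bit complexity. Both are necessary for a polynomial saving (Section~\ref{sec:optimal}).

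\subsection*{Related work}

\paragraph{Memorization and bit extraction.}
Bit extraction was used in \cite{BMM98,BHLM19} to prove lower bounds on the VC dimension. Sublinear memorization was first obtained in \cite{PLYS21}, and the exponent $1/2$ is due to \cite{VYS21}, which is the closest work to ours. Later papers study the dependence on width and depth \cite{YY26} and the cost of robustness \cite{KMY25}. The same technique gives optimal approximation rates for continuous and smooth functions \cite{Yar18,LSYZ21,Nag26}. These constructions locate the input and then retrieve a small part of the stored data.

\paragraph{The benefits of depth.}
Depth separations for particular functions appear in \cite{ES16,Tel16}, and an exponential hierarchy appears in \cite{Saf26}. These gaps are far larger than ours, but ours applies to every function of superlinear complexity. Barriers to further separations are given in \cite{VS20,VRPS21}. The simulation of \cite{VYS22} also applies to an arbitrary target network. It reduces the width, at the price of a moderate increase in the number of parameters. For sigmoid networks, \cite{LRWW26} use unrestricted weights to compute the inner product modulo $2$ with $O(\sqrt{n\log n})$ gates.

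\paragraph{Computing with long numbers.}
The power of unit-cost arithmetic on long integers has been known since \cite{HS74}. A ReLU network has only a weak form of it, since it cannot multiply two long variables, or read a low-order bit, at unit cost. We borrow several ideas from other areas. Running many computations at once by Chinese remaindering is standard in homomorphic encryption \cite{SV14}, where it has been combined with permutation networks \cite{GHS12}. Our use of Reed--Muller codes to serve conflicting read requests comes from batch codes \cite{IKOS04}. A square-root evaluation of large sums appears in the Merlin--Arthur protocols of \cite{Wil16}. Choosing which values to store and which to recompute is the theme of pebbling arguments \cite{HPV77}.

\section{Preliminaries}

\subsubsection*{Notations}
Logarithms are in base $2$, $[n]=\{1,\dots,n\}$, and $\one[\cdot]$ is an indicator. The notation $\Oh(\cdot)$ hides a factor
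\[
2^{O(\sqrt{\log Y}\,\log\log Y)}=Y^{o(1)},
\]
where $Y$ is the maximum of $4$ and the size parameters of the statement. In Section~\ref{sec:compress} and Appendix~\ref{app:compress}, the hidden constants may depend on the depth $L$ of the target network.

\subsubsection*{Neural Networks}
We use the model of \cite{VYS21}, allowing several outputs. Let $\sigma(z)=\max\{0,z\}$. A network of depth $L$ is a composition of $L$ affine maps, with $\sigma$ applied coordinatewise between consecutive maps. Its \emph{number of parameters} is the number of non-zero weights and biases. There are no skip connections, so copying a non-negative value costs one parameter per layer. The \emph{fan-in} of a neuron is its number of non-zero incoming weights. The \emph{bit complexity} of a network with integer weights is the largest binary length of a weight or bias.

If a network has non-negative outputs, its output layer can serve as a hidden layer. Hence parameters and depths add when we compose such networks.

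\subsubsection*{Formulas and Systems of Sums}
A \emph{formula} is a binary tree of $\wedge$ and $\vee$ gates whose leaves are literals $x_i$ or $\neg x_i$. Its \emph{size} is the number of leaves. The constants $0$ and $1$ are formulas of size $0$. Negation does not change the size.

A \emph{system of $q$ sums with $S$ terms} is a map $y:\{0,1\}^d\to\mathbb Z^q$ of the form
\[
y_o(\bx)=\sum_{i\in I_o}c_i\,g_i(\bx),\qquad o\in[q],
\]
where $I_1,\dots,I_q$ partition $[S]$, the $g_i$ are formulas, and the $c_i$ are integers. We write $b\ge1$ for an integer with $|c_i|\le 2^b$ for all $i$.

\section{Computing $S$ Terms Using About $\sqrt S$ Parameters}\label{sec:sums}

\begin{theorem}\label{thm:sums}
Let $y$ be a system of $q$ sums with $S$ terms on $d$ bits, whose formulas have size at most $m$, where $m\ge1$. For every integer $1\le T\le\sqrt S$ there is a ReLU network that equals $y$ on $\{0,1\}^d$, has
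\[
\Oh\left(bm^2\left(\frac ST+d+q\right)\right)
\]
parameters, and has depth and bit complexity $\Oh(bmT)$. In particular, $\Oh\big(bm^2(\sqrt S+d+q)\big)$ parameters suffice.
\end{theorem}

\begin{remark}[Examples]
Any $3$-CNF with $d^2$ clauses on $d$ variables can be evaluated with $d^{1+o(1)}$ parameters. The same holds for any $d$ polynomials of constant degree on $\{0,1\}^d$, each with $d$ monomials and polynomially bounded integer coefficients. Taking one term for each assignment gives a single network with $2^{n/2+o(n)}$ parameters that receives a polynomial-size CNF on $n$ variables and counts its satisfying assignments.
\end{remark}

The theorem is informative even for memorization. Suppose that we have $q$ unrelated datasets of $N/q$ points each, and must answer one query to each of them. Using $q$ copies of the network of \cite{VYS21} costs about $\sqrt{qN}$ parameters, and each copy is nearly optimal on its own. Nevertheless, a joint network can be much smaller. This resembles Uhlig's mass production theorem \cite{Uhl74}, although here the $q$ functions are different.

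\begin{corollary}\label{cor:many}
Consider $q$ datasets in $\reals^d\times[C]$ with $N$ samples in total, where $C\ge2$. Suppose that within each dataset the points have norm at most $r$ and pairwise distance at least $\delta$, where $\delta\le1\le r$. Let $R=10rN^2\delta^{-1}\sqrt{\pi d}$. There is a ReLU network with
\[
O(qd)+\Oh\left(\log C\cdot\log^3R\cdot(\sqrt N+q)\right)
\]
parameters that receives one point from each dataset and outputs the $q$ labels.
\end{corollary}

\subsection{Proof Intuition}
The full proofs are in Appendix~\ref{app:sums}. We distribute the terms among $T$ \emph{lanes}, and run all the lanes on the same neurons. A neuron holds a long integer, whose residue modulo a prime $\pi_t$ is its value in lane $t$. One weight then acts as $T$ independently chosen weights. A ReLU, on the other hand, cannot act on the residues separately. We use it only as a switch that passes or erases the entire integer. So the lanes may apply different linear maps, but they must share their switches.

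\textbf{Stage I:} We let each lane read the input bits it needs through the shared switches. Since a permutation is linear, each lane can route its values to switches of its choice. The difficulty is that a lane may need the same bit many times, and different lanes may overload different bits. Providing many switches for every bit would multiply the cost by up to $d$. Instead, the switches are controlled by a Reed--Muller encoding of the input. Each bit can be recovered from many different lines of the codeword, and each lane chooses lines that do not collide.

\textbf{Stage II:} We evaluate a formula by moving a token along its leaves from left to right. Each move is a read followed by a linear map. The shape of the formula affects only the linear maps, so it can differ between lanes. Each lane then adds up the terms that belong to the same sum.

\textbf{Stage III:} We merge the lanes by the Chinese remainder theorem. The computation has few layers, so the final integers have about $T$ bits each. Only now do we use bit extraction, to recover their residues. The values of the individual terms are never extracted.

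\section{Compressing Networks of Constant Depth}\label{sec:compress}

In this section $\Ncal:\reals^d\to\reals^q$ is a ReLU network of depth $L$ with at most $P$ parameters. We write $D=d+q$ and assume $P\ge D$. Unless stated otherwise, the weights and biases are integers of absolute value at most $2^b$, and the input domain is $\Xcal=\{0,1,\dots,2^b\}^d$.

\begin{theorem}\label{thm:main}
For every $L$ there is $\epsilon\ge2^{-O(L^2)}$ such that the following holds for every $\Ncal$ as above. For every $1\le k\le(P/D)^{\epsilon}$, there is a ReLU network that equals $\Ncal$ on $\Xcal$, has $\Oh(b^2P/k)$ parameters, and has depth and bit complexity $\Oh(bk^{1/\epsilon})$. In particular,
\[
\Oh\left(b^2D^{\epsilon}P^{1-\epsilon}\right)
\]
parameters suffice.
\end{theorem}

This implies Theorem~\ref{thm:informal}. It also shows that, when $P\ge D^{1+\Omega(1)}$ and $b=P^{o(1)}$, a depth of $P^{c}$ for any constant $c>0$ already gives a polynomial saving.

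\begin{remark}[Threshold circuits]
For an integer $z$ we have $\one[z\ge0]=\sigma(z+1)-\sigma(z)$. Hence a threshold circuit with depth $L$, $P$ wires and $b$-bit integer weights is a ReLU network with depth $O(L)$ and $O(LP)$ parameters, and Theorem~\ref{thm:main} applies to it.
\end{remark}

\begin{corollary}[Real weights and inputs]\label{cor:real}
Let $q=1$, and let $\Ncal$ have real weights and biases in $[-B,B]$, where $B\ge2$. For every distribution on $[0,1]^d$ and all $\eta,\delta\in(0,1)$, there is a ReLU network $F$ with $\Oh\big(\log^2(B/\eta)\,d^\epsilon P^{1-\epsilon}\big)$ parameters such that $|F(\bx)-\Ncal(\bx)|\le\eta$ with probability at least $1-\delta$. With $O(d)$ times as many parameters, the error is at most $\eta$ on all of $[0,1]^d$.
\end{corollary}

The loss in the exponent is caused by neurons of intermediate fan-in. Without them we get the full square root.

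\begin{theorem}\label{thm:gap}
Let $f\ge1$, and suppose that every hidden neuron of $\Ncal$ has fan-in at most $f$ or at least $\sqrt P$. Then a ReLU network with $\Oh\big((fb)^{O(L)}(\sqrt P+D)\big)$ parameters equals $\Ncal$ on $\Xcal$.
\end{theorem}

\subsection{Proof Intuition}
The full proofs are in Appendix~\ref{app:compress}. At most $P/K$ neurons have fan-in $K$ or more, so we can afford to compute and store their values. A neuron of smaller fan-in is a small formula in the bits of its inputs. If we substitute these formulas into one another, the stored neurons of a layer become a system of sums in the bits of earlier stored neurons. This proves Theorem~\ref{thm:gap}.

In general a single cutoff $K$ fails. The formulas have size $K^{O(L)}$, and Theorem~\ref{thm:sums} multiplies the $P/K$ inputs and outputs by a power of this size. To pay for the outputs, the cutoffs should grow towards the output layer. To pay for the inputs, they should grow towards the input layer, since values that are further back occur more often in a formula.

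We meet both requirements by using two families of cutoffs. The cutoffs that determine which neurons are \emph{stored} grow towards the output. For each layer separately, a second sequence of cutoffs, growing towards the input, determines which stored values are \emph{used}. The other values are recomputed inside the formulas, even if they have been stored. We also need a version of Theorem~\ref{thm:sums} in which rarely read inputs are cheaper.

\section{On the Optimal Number of Parameters}\label{sec:optimal}

For $b=1$ and $m=\log S$, Theorem~\ref{thm:sums} is optimal for every $T$, up to the factors hidden by $\Oh$. The argument follows the lower bounds in \cite{VYS21}.

\begin{lemma}
Let $S\ge2$ be a power of two, $\log S\le d\le S$ and $q\le S$. Suppose that every system of $q$ sums with $S$ terms on $d$ bits, with $b=1$ and $m=\log S$, is computed by a ReLU network with at most $W$ parameters and depth at most $L'$. Then $W=\Omega(\sqrt S+d+q)$ and $WL'\log W=\Omega(S)$. If the bit complexity is at most $B$, then also $W(B+\log W)=\Omega(S)$.
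\end{lemma}

\begin{proof}
Computing $\sum_ix_i$ requires $d$ parameters, and producing $q$ non-zero outputs requires $q$. Each of the $2^S$ Boolean functions of $\log S$ bits is a sum of at most $S$ conjunctions. After unused neurons are deleted, there are $2^{O(W\log W)}$ connection patterns. Each has VC dimension at most $V=O(\min\{W^2,WL'\log W\})$ \cite{GJ95,BHLM19}. By Sauer's lemma,
\[
2^S\le2^{O(W\log W)}\sum_{i\le V}\binom Si.
\]
So $V>S/4$ or $W\log W=\Omega(S)$, and either case gives $W=\Omega(\sqrt S)$ and $WL'\log W=\Omega(S)$. Finally, there are only $2^{O(W(B+\log W))}$ networks of bit complexity $B$.
\end{proof}

These Boolean functions have networks of depth $2$ with $d=\log S$ inputs, $P=O(S\log S)$ parameters and hidden fan-in $\log S$. Hence the exponent $1/2$ in Theorem~\ref{thm:gap} is optimal, and Theorem~\ref{thm:main} cannot hold with $\epsilon>1/2$ for any $L\ge2$. Moreover, a simulation that always saves a factor of $k$ must use depth and bit complexity at least $k/\mathrm{polylog}(P)$.

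\section{Conclusions}

We showed that depth, combined with long weights, gives a polynomial saving of parameters for every constant-depth network of superlinear size and moderate precision. For sums of small formulas the saving is quadratic, down to the number of inputs and outputs, and this is optimal.

The main question left open is the right exponent in Theorem~\ref{thm:main}, which lies between $2^{-O(L^2)}$ and $1/2$. We also do not know whether networks of logarithmic depth can always be compressed. In our construction the lanes exchange information only through bit extraction, and progress on either question may require a cheaper way to do so. Finally, it would be interesting to replace the subpolynomial overhead, which comes from the Reed--Muller code, by a polylogarithmic one.

\appendix

\section{Proofs from Section~\ref{sec:sums}}\label{app:sums}

We prove the following more general statement, which is needed in Appendix~\ref{app:compress}. Theorem~\ref{thm:sums} is the case $J=1$, since $T\le S/T$ when $T\le\sqrt S$.

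\begin{theorem}\label{thm:blocks}
Let $y$ be a system of $q$ sums with $S$ terms, whose input bits are partitioned into blocks of sizes $d_1,\dots,d_J\ge0$. Let $m_1,\dots,m_J$ be positive integers, and suppose that each formula has at most $m_j$ leaves from block $j$. Put $M_j=\prod_{i\le j}(m_i+1)$ and $M=M_J$. For every $T\in[S]$, the system is computed by a ReLU network with integer weights, with
\[
\Oh\Bigg(\sum_{j=1}^JM_jd_j+bM^2\left(\frac ST+T+q\right)\Bigg)
\]
parameters, and with depth and bit complexity $\Oh(bMT)$.
\end{theorem}

We first describe the computation lane by lane. A \emph{template} for $T$ lanes is a sequence of layers acting on vectors of non-negative integers, whose coordinates we call \emph{registers}. There are two kinds of layers.
\begin{itemize}
\item A \emph{linear layer} has a set of edges from its input registers to its output registers. The edges are the same in all lanes, but each lane assigns its own non-negative integer coefficients to them.
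\item A \emph{switch layer} multiplies each register by a \emph{control bit}. This is a function of $\bx$, possibly the constant $1$, and it is the same in all lanes.
\end{itemize}
The \emph{size} of a template is the number of edges in its linear layers plus the number of registers in its switch layers.

We use the following theorem of Bene\v{s} \cite{Ben64}. For $i\ge1$ there is a fixed sequence of $2i-1$ perfect matchings on $2^i$ positions, such that every permutation is obtained by swapping a subset of the pairs of each matching in turn. Each matching gives a linear layer with four edges per pair. Padding with zero registers, we see that a template of size $O(n\log n)$ and depth $O(\log n)$ can apply a different permutation of $n$ registers in each lane.

\subsection{Stage I: Reading the input through shared switches}

\begin{lemma}\label{lem:read}
Let $\bx\in\{0,1\}^d$. For each lane $t$ and each $a\in[n]$, let $\xi_{t,a}$ be a literal or the constant $0$. There is a template of size $\Oh(n+d)$ and depth $\Oh(1)$ that in lane $t$ maps $(z_a)_{a\in[n]}$ to $(\xi_{t,a}(\bx)z_a)_{a\in[n]}$. Its control bits are computed from $\bx$ by a network with $\Oh(n+d)$ parameters, and with depth and bit complexity $\Oh(1)$. These bounds do not depend on $T$.
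\end{lemma}

\begin{proof}
Let $\nu=\max\{n,2d+1,4\}$, $\kappa=\lceil\sqrt{\log\nu}\rceil\ge2$ and $h=2^\kappa$. Choose a prime $p$ with $2\kappa h<p\le4\kappa h$. Since $(2\kappa)^{\kappa-1}\ge h$, we have
\begin{equation}\label{eq:p}
p^{\kappa-1}>h^\kappa\ge\nu,\qquad p=\Oh(1),\qquad p^\kappa\le(4\kappa)^\kappa2^{\kappa^2}=\Oh(\nu).
\end{equation}

\emph{The encoding.} Assign the $2d$ literals to distinct points of the grid $\{0,\dots,h-1\}^\kappa\subseteq\F_p^\kappa$. Assign the constant $0$ to the remaining points, of which there is at least one. Let $f_{\bx}:\F_p^\kappa\to\F_p$ be the polynomial of degree less than $h$ in each variable that takes the assigned values on the grid. The control bits are
\[
\chi_{u,e}=\one[f_{\bx}(u)=e],\qquad u\in\F_p^\kappa,\ e\in\F_p.
\]
To compute them, extend $f_{\bx}$ from the grid one coordinate at a time. In each of these $\kappa$ rounds we need at most $p^\kappa$ values. By Lagrange interpolation, each is a fixed linear combination of $h$ values from the previous round. We form this combination over the integers, where it is less than $p^3$, and reduce it modulo $p$ by Lemma~\ref{lem:division}. Each $\chi_{u,e}$ is then a difference of two comparisons, computed as in Eq.~(\ref{eq:step}). This takes $O(\kappa p^{\kappa+1})$ parameters, depth $O(\kappa\log p)$ and bit complexity $O(\log p)$.

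\emph{Lines without collisions.} For $u,v\in\F_p^\kappa$, the polynomial $\lambda\mapsto f_{\bx}(u+\lambda v)$ has degree at most $\kappa(h-1)\le p-2$. Its values therefore sum to zero over $\F_p$, that is,
\begin{equation}\label{eq:line}
f_{\bx}(u)=-\sum_{\lambda=1}^{p-1}f_{\bx}(u+\lambda v).
\end{equation}
Fix a lane $t$, and let $u_a$ be a grid point assigned to $\xi_{t,a}$. These points need not be distinct. We choose $v_1,\dots,v_n\in\F_p^\kappa$ so that, for each $\lambda\in[p-1]$, the $n$ points $u_a+\lambda v_a$ are distinct. This can be done greedily. When we choose $v_a$, each pair of an earlier index and a value of $\lambda$ excludes one choice, and $(n-1)(p-1)<p^\kappa$ by Eq.~(\ref{eq:p}). The choices depend on the lane but not on $\bx$.

\emph{The template.} Use registers indexed by $(u,e)\in\F_p^\kappa\times\F_p$. First move $z_a$ to register $(u_a+v_a,0)$ by a permutation, with zeros in all other registers. Then do the following for $\lambda=1,\dots,p-1$.
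\begin{enumerate}
\item Apply the map $z'_{u,e}=\sum_{e'\in\F_p}\chi_{u,e'}\,z_{u,e+e'}$. It moves the content of $(u,e)$ to $(u,e-f_{\bx}(u))$. It consists of a linear layer that makes $p$ copies of each register, a switch layer, and a linear layer that adds. It is the same in all lanes and has size $O(p^{\kappa+2})$.
\item If $\lambda<p-1$, apply a permutation that sends $(u_a+\lambda v_a,e)$ to $(u_a+(\lambda+1)v_a,e)$ for all $a$ and $e$. Such a permutation exists by the choice of the $v_a$.
\end{enumerate}
By Eq.~(\ref{eq:line}), $z_a$ ends in register $(u_a+(p-1)v_a,\,f_{\bx}(u_a))$, and the other registers with this first coordinate are zero. Since $f_{\bx}(u_a)=\xi_{t,a}(\bx)\in\{0,1\}$, register $(u_a+(p-1)v_a,1)$ holds $\xi_{t,a}(\bx)z_a$. A last permutation moves it to output $a$. There are $p$ permutations and $p-1$ applications of step 1, so Eq.~(\ref{eq:p}) gives the stated size and depth.
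\end{proof}

\subsection{Stage II: Evaluating the formulas}

\begin{lemma}\label{lem:evaluate}
Suppose that each lane is given $n$ formulas that satisfy the leaf bounds of Theorem~\ref{thm:blocks}. There is a template of size $\Oh(\sum_jM_jd_j+M^2n)$ and depth $\Oh(M)$ that starts from one register of value $1$ and outputs, in each lane, the values of its $n$ formulas. Its control bits are those of $M-1$ applications of Lemma~\ref{lem:read}. Each application concerns one block, and at most $M_j$ of them concern block $j$.
\end{lemma}

\begin{proof}
We first fix a common order for reading the blocks. Define words over the alphabet $[J]$ by letting $U_{J+1}$ be empty and
\[
U_j=(U_{j+1}\,j)^{m_j}\,U_{j+1}.
\]
Every word over $\{j,\dots,J\}$ that has at most $m_i$ occurrences of each letter $i$ is a subsequence of $U_j$. This follows by downward induction on $j$, cutting the word at the occurrences of $j$. The word $U=U_1$ has length $M-1$, and it contains the letter $j$ exactly $m_j\prod_{i<j}(m_i+1)\le M_j$ times. So for each formula we can assign its leaves, from left to right, to increasing positions of $U$ that carry the correct blocks.

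Next we give each subformula a pair of successors, one for the value true and one for false. The whole formula has successors $(\mathsf{true},\mathsf{false})$. Suppose that $g\wedge g'$ or $g\vee g'$ has successors $(s_1,s_0)$, and let $\rho'$ be the position of the first leaf of $g'$. Then $g'$ has successors $(s_1,s_0)$. The successors of $g$ are $(\rho',s_0)$ in the case of $\wedge$, and $(s_1,\rho')$ in the case of $\vee$. Place a token on the first leaf, and repeatedly move it to the successor selected by the value of its current leaf. By induction on the formula, the token moves only to the right and ends at the value of the formula. For a constant formula, the token starts at that value.

Each formula gets $M+1$ state registers, one for each position of $U$ and one for each of $\mathsf{true}$ and $\mathsf{false}$. They hold the indicator of the location of the token, and they are initialized by a linear layer. For $\rho=1,\dots,M-1$ we perform the following \emph{reading step} on all $n$ formulas together.
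\begin{enumerate}
\item Copy state register $\rho$ of each formula into two work registers, and clear it.
\item Multiply the two work registers by the literal at position $\rho$ and by its negation, respectively. For this we apply Lemma~\ref{lem:read} to the $2n$ work registers and to the block $j$ at position $\rho$ of $U$. A formula with no leaf at this position uses the constant $0$; its token is not at $\rho$. The state registers are copied in the meantime.
\item Add each work register to the state register of the corresponding successor. The linear layer has edges from the two work registers to all the state registers of their formula, so each lane can select its own successors.
\end{enumerate}
This step has size $\Oh(d_j+Mn)$ and depth $\Oh(1)$. At the end we output the registers $\mathsf{true}$. Summing over $\rho$ proves the lemma.
\end{proof}

\subsection{Stage III: Merging the lanes and extracting the results}

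\begin{lemma}\label{lem:merge}
Consider a template for $T$ lanes, with size $s$ and depth $\Delta$, that starts from one register of value $1$. Suppose that it has $G$ output registers, whose values are at most an integer $H\ge1$ in every lane. Let $\omega_0=\Delta T\log(2sHT)$. If the control bits are supplied at the layers where they are used, then all $GT$ output values are computed by a network with $O(s+G\omega_0\log^2(2\omega_0))$ parameters, and with depth and bit complexity $O(\omega_0\log(2\omega_0))$. Each layer of the template corresponds to one layer of this network.
\end{lemma}

\begin{proof}
Let $\pi_t$ be the $(H+t)$-th prime, so that $H<\pi_t\le(H+T)^2$, and let $\Pi=\prod_{t\in[T]}\pi_t$. By the Chinese remainder theorem, each edge has a weight in $\{0,\dots,\Pi-1\}$ that is congruent modulo $\pi_t$ to its coefficient in lane $t$, for every $t$. Run the template once over the integers with these weights. Since the lanes share their control bits, induction on the layers shows that each register is congruent modulo $\pi_t$ to its value in lane $t$.

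All values lie between $0$ and $Z=(s\Pi)^\Delta$, and $\log Z=O(\omega_0)$. Hence $\sigma$ does not affect the linear layers. A switch with control bit $\chi$ is computed by one neuron, since $\chi z=\sigma(z+Z\chi-Z)$. Finally, apply Lemma~\ref{lem:residues} to the $G$ outputs in parallel. As $\pi_t>H$, the residue of an output modulo $\pi_t$ equals its value in lane $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blocks}}

If $c_i<0$, write $c_ig_i=|c_i|(\neg g_i)-|c_i|$ and move the constant to the bias of the output layer. So we may assume that all $c_i\ge0$.

\emph{The template.} Let $q'=\max\{q,T\}$ and $n_0=\lceil S/q'\rceil$. Split the terms of each sum into bundles of at most $n_0$ terms. There are at most $S/n_0+q\le2q'$ bundles. After padding with zero terms, we can give each lane $G=\lceil2q'/T\rceil\le3q'/T$ bundles of exactly $n_0$ terms. Each lane then has
\[
n=Gn_0\le\frac{3(S+q')}{T}\le3\left(\frac ST+q\right)
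\]
terms. Apply Lemma~\ref{lem:evaluate}, and append a linear layer with $n$ edges that computes $\sum c_ig_i$ over each bundle. The $G$ outputs are at most $H=n_02^b$.

\emph{The network.} Let $\omega=bMT$. Lemma~\ref{lem:merge} applies with $\omega_0=\Oh(\omega)$. It yields the values of all the bundles, and the output layer adds them up to give $y$. Since $G\omega\le3bM(q+T)$, this part uses
\[
\Oh\Big(\sum_jM_jd_j+M^2n+bM(q+T)\Big)
\]
parameters. Its depth and bit complexity are $\Oh(\omega)$.

\emph{Supplying the control bits.} Copying block $j$ through all the reading steps would cost $Md_j$, which is too much. Instead, the first layer packs block $j$ into $\lceil d_j/\omega\rceil$ integers of $\omega$ bits, and only these integers are copied. Each reading step has its own subnetwork, which unpacks the relevant block by Lemma~\ref{lem:bits} and computes the control bits by Lemma~\ref{lem:read}. For block $j$, this subnetwork has $\Oh(d_j+\omega+n)$ parameters, and depth and bit complexity $\Oh(\omega)$.

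We delay the start of the template by the largest depth of these subnetworks; its initial register is produced by a bias. Each subnetwork is attached to the packed integers at the layer that makes it finish exactly when its reading step begins. Its outputs are copied only through the $\Oh(1)$ layers of that step.

The total depth is $\Oh(\omega)$. Hence copying the packed integers costs $\Oh(\sum_jd_j+J\omega)$, where $J\le\log M$. The subnetworks cost $\Oh(\sum_jM_jd_j+M\omega+Mn)$ in total. Adding all the costs, and substituting $n$ and $\omega$, proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:many}}

By Lemma A.2 of \cite{VYS21}, each dataset has a network of width $1$ and depth $2$ that maps its points into $[0,R]$, with pairwise distances at least $2$. The images thus have distinct integer parts. We compute these integer parts by Lemma~\ref{lem:division}, with $\zeta$ small enough for the finitely many images. We then extract their $m=O(\log R)$ bits by Lemma~\ref{lem:bits}. The label of the $o$-th query is a sum over the samples of the $o$-th dataset. Each term is the label of the sample times a conjunction of $m$ literals, which tests whether the query has the same integer part as that sample. Apply Theorem~\ref{thm:sums} with $N$ terms, $qm$ input bits and $b=\lceil\log C\rceil$. \qed

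\subsection{Auxiliary Lemmas}

For an integer $a$ and $\zeta\in(0,1]$ we have
\begin{equation}\label{eq:step}
\one[z\ge a]=\sigma\left(\frac{z-a}{\zeta}+1\right)-\sigma\left(\frac{z-a}{\zeta}\right)\qquad\text{whenever }z\notin(a-\zeta,a).
\end{equation}
When $z$ is an integer we take $\zeta=1$.

\begin{lemma}\label{lem:division}
Let $a,n$ be positive integers. A network with $O(n)$ parameters, depth $O(n)$ and bit complexity $O(n+\log a)$ maps each integer $0\le z<2^n$ to $(\lfloor z/a\rfloor,\ z\bmod a)$. Also, for every $\zeta\in(0,1]$, a network with $O(n)$ parameters computes $\lfloor z\rfloor$ for all real $z\in[0,2^n)$ whose fractional part is at most $1-\zeta$. In both cases the depth depends only on $n$.
\end{lemma}

\begin{proof}
Keep a remainder, initially $z$, and a quotient, initially $0$. For $i=n-1,\dots,0$, use Eq.~(\ref{eq:step}) to compute the bit $e$ that indicates whether the remainder is at least $2^ia$. Subtract $2^iae$ from the remainder and add $2^ie$ to the quotient. For the second claim take $a=1$, and note that the fractional part of the remainder never changes.
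\end{proof}

\begin{lemma}\label{lem:bits}
A network with $O(n\log(2n))$ parameters, and with depth and bit complexity $O(n)$, outputs all $n$ bits of an integer $0\le z<2^n$ in its last layer.
\end{lemma}

\begin{proof}
We may assume that $n$ is a power of two. Divide by $2^{n/2}$ using Lemma~\ref{lem:division}, and recurse on the quotient and the remainder in parallel. Level $i$ of the recursion has $O(n)$ parameters and depth $O(n/2^i)$.
\end{proof}

\begin{lemma}\label{lem:residues}
Let $\pi_1,\dots,\pi_T\le2^\mu$ be positive integers, and put $\mu'=\mu+\lceil\log n\rceil$ and $n'=n+T\mu'$. A network with $O(n'\log(2n'))$ parameters, and with depth and bit complexity $O(n')$, maps each integer $0\le z<2^n$ to $(z\bmod\pi_t)_{t\in[T]}$.
\end{lemma}

\begin{proof}
Extract the bits $z_0,\dots,z_{n-1}$ of $z$ by Lemma~\ref{lem:bits}. The numbers $r_t=\sum_iz_i(2^i\bmod\pi_t)$ satisfy $r_t\equiv z\pmod{\pi_t}$ and $0\le r_t<2^{\mu'}$. Their concatenation $\sum_t2^{\mu'(t-1)}r_t$ is a linear function of the $z_i$, so it is computed by one neuron with at most $n$ weights. Extract its $T\mu'$ bits and reassemble the numbers $r_t$. Then reduce them in parallel by Lemma~\ref{lem:division}, at a cost of $O(\mu')$ each.
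\end{proof}

\section{Proofs from Section~\ref{sec:compress}}\label{app:compress}

Number the layers of $\Ncal$ from $0$ (the inputs) to $L$ (the outputs). On $\Xcal$, all its values are integers of absolute value at most $(P2^b)^L2^b$. This is less than $2^\beta$, where
\[
\beta=(L+1)(b+\lceil\log P\rceil)+1=\Oh(b).
\]
We represent each input and each hidden neuron by $\beta$ bits. The pre-activation of a neuron is its bias plus a linear combination of the bits of the previous layer, with coefficients of absolute value at most $2^{2\beta}$. A whole layer has at most $\beta P$ such terms, including the biases. We pad with zero terms so that there are exactly $S=\beta P$.

\begin{lemma}\label{lem:formula}
There is an absolute constant $\alpha\ge1$ such that each bit of a hidden neuron of fan-in $f$ is a formula of size at most $(f\beta)^\alpha$ in the bits of its inputs.
\end{lemma}

\begin{proof}
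If $f=0$ the bit is constant. Otherwise the pre-activation is a sum of $f\beta+1$ integers. In two's complement with $O(\beta+\log f)$ bits, every bit of each summand is a variable or a constant. Carry-save addition followed by carry-lookahead addition computes the sum with gates of fan-in two in depth $O(\log(f\beta))$ \cite[Chapter 3]{Weg87}. To apply $\sigma$, take the conjunction of each bit with the negated sign bit. Unfolding this circuit gives the formula.
\end{proof}

The next lemma accounts for the cost of keeping stored values without skip connections.

\begin{lemma}\label{lem:assemble}
Let $V$ be a set of neurons of $\Ncal$ that contains the inputs and outputs, and let $\omega\ge\beta$ be an integer. Suppose that for each $\ell\in[L]$, some network computes the pre-activations of the neurons of $V$ in layer $\ell$ from the bits of the neurons of $V$ in earlier layers. Suppose also that each of these networks has at most $A$ parameters, and depth and bit complexity at most $\omega$. Then $\Ncal$ is computed on $\Xcal$ with $O(A+(\beta|V|+\omega)\log\omega)$ parameters, and with depth and bit complexity $O(\omega)$.
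\end{lemma}

\begin{proof}
Keep the values computed so far in $O(\beta|V|/\omega+1)$ integers, each of which has room for $\lfloor\omega/\beta\rfloor$ values. The first layer packs the inputs. For each $\ell$, unpack a copy of these integers by Lemma~\ref{lem:bits} and apply the given network, while copying the integers themselves. If $\ell<L$, apply $\sigma$ to the results and add them to free places in the integers by a linear map. If $\ell=L$, the results are the outputs. Each of the $L$ rounds has depth $O(\omega)$, and costs $A+O(|V|)$ parameters plus $O(\omega\log\omega)$ per integer.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\gamma=20\alpha$, and define
\[
\theta_0=2,\qquad\theta_\ell=2\gamma^{\ell-1}\theta_{\ell-1}\quad(\ell\in[L]),\qquad\epsilon=\frac1{2\theta_L}.
\]
Then $\theta_L=2^{O(L^2)}$. If $k<\beta$, then $\Ncal$ itself has the required properties, because $P\le\beta P/k$. So assume $k\ge\beta$. Put $T=\lceil k^{\theta_L}\rceil$. Since $k^{\theta_L}\le\sqrt{P/D}$, we have
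\begin{equation}\label{eq:small}
\max\{D,\ T,\ P/T\}\le2P/k^{\theta_L}.
\end{equation}

\emph{The stored neurons.} Let $V$ consist of the inputs, the outputs, and, for $1\le\ell<L$, the neurons of layer $\ell$ with fan-in at least $k^{\theta_\ell}$. Let $q_\ell$ be the number of neurons of $V$ in layer $\ell$. Counting weights for $\ell<L$, and using Eq.~(\ref{eq:small}) for $\ell=L$, we get
\begin{equation}\label{eq:ql}
q_\ell\le2P/k^{\theta_\ell}\qquad(\ell\in[L]).
\end{equation}
In particular, $|V|=O(P/k)$.

\emph{The values used for layer $\ell$.} Fix $\ell\in[L]$ with $q_\ell\ge1$. Define
\[
K_1=k^{\theta_{\ell-1}},\qquad K_j=K_{j-1}^{\gamma}\quad(2\le j\le\ell).
\]
Thus $K_j\ge k^2$ for all $j$, and $K_\ell=k^{\theta_\ell/2}$. For $j<\ell$, let block $j$ consist of the bits of the neurons in layer $\ell-j$ whose fan-in is at least $K_j$. These neurons belong to $V$, because $K_j\ge k^{\theta_{\ell-1}}\ge k^{\theta_{\ell-j}}$. Let block $\ell$ consist of the bits of the inputs. The block sizes satisfy
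\[
d_j\le\beta P/K_j\quad(j<\ell),\qquad d_\ell=\beta d.
\]

We express each bit of layer $\ell-1$ as a formula in these blocks. Start with the formula whose only leaf is this bit. For $j=1,\dots,\ell-1$, replace every leaf from layer $\ell-j$ that is not in block $j$ by the formula of Lemma~\ref{lem:formula}, or by its negation. The neuron of such a leaf has fan-in less than $K_j$, so the leaf is replaced by at most $(K_j\beta)^\alpha\le K_j^{2\alpha}$ leaves. Hence the final formula has at most
\[
m_j=\Big\lfloor\prod_{i<j}K_i^{2\alpha}\Big\rfloor
\]
leaves from block $j$, and no leaves outside the blocks.

We have $m_1=1$. For $j\ge2$, the inequality $\gamma\ge2$ gives $\prod_{i<j}K_i\le K_{j-1}^2$. Therefore $m_j+1\le K_{j-1}^{5\alpha}$, and
\[
M_j=\prod_{i\le j}(m_i+1)\le2\prod_{i<j}K_i^{5\alpha}\le2K_{j-1}^{10\alpha}=2\sqrt{K_j}.
\]
The bound $M_j\le2\sqrt{K_j}$ also holds for $j=1$. In particular, $M=M_\ell\le2k^{\theta_\ell/4}$.

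\emph{The cost of layer $\ell$.} The pre-activations of the stored neurons of layer $\ell$ form a system of $q_\ell$ sums with $\beta P$ terms in these blocks. By Theorem~\ref{thm:blocks}, they are computed with
\[
\Oh\Bigg(\sum_{j<\ell}M_jd_j+M\beta d+\beta M^2\left(\frac{\beta P}{T}+T+q_\ell\right)\Bigg)
\]
parameters. For $j<\ell$ we have $M_jd_j\le2\beta P/\sqrt{K_j}\le2\beta P/k$. By Eqs.~(\ref{eq:small}) and (\ref{eq:ql}), the remaining terms are
\[
O\left(\beta^2M^2P/k^{\theta_\ell}\right)=O\left(\beta^2P/k^{\theta_\ell/2}\right)=O(\beta^2P/k).
\]
So $A=\Oh(b^2P/k)$ parameters suffice for each layer. The depth and bit complexity are $\Oh(\beta MT)$, which for all layers is at most some $\omega=\Oh(bk^{5\theta_L/4})$.

Finally, $k^{5\theta_L/4}\le k^{2\theta_L}/k$, and $k^{2\theta_L}=k^{1/\epsilon}\le P$. Hence $\omega=\Oh(bk^{1/\epsilon})$ and $\omega=\Oh(bP/k)$. Lemma~\ref{lem:assemble} completes the proof. \qed

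\subsection{Proof of Corollary~\ref{cor:real}}

Let $\Lambda=2PB$ and $s=\lceil\log(\Lambda^L/\eta)\rceil$. Round all weights and biases towards zero to multiples of $2^{-s}$. Suppose that each input is also replaced by a multiple of $2^{-s}$ in $[0,1]$ at distance at most $2^{-s}$. The values of $\Ncal$ in layer $i$ have absolute value at most $\Lambda^i$, so the largest error $e_i$ in this layer satisfies
\[
e_0\le2^{-s},\qquad e_i\le PB\,e_{i-1}+P2^{-s}\Lambda^{i-1}.
\]
By induction $e_i\le2^{-s}\Lambda^i$, and hence $e_L\le\eta$. Multiplying the values of layer $i$ by $2^{s(i+1)}$ turns the rounded network into one with integer inputs, weights and biases, with $b=O(\log(PB/\eta))$. Apply Theorem~\ref{thm:main} to it, and divide the output by $2^{s(L+1)}$.

It remains to round the inputs. By Lemma~\ref{lem:division}, $O(sd)$ parameters compute all the numbers $\lfloor2^sx_i\rfloor$, unless some $2^sx_i$ has fractional part in $(1-\zeta,1)$. As $\zeta\to0$ these exceptional sets decrease to the empty set. So their probability is at most $\delta$ for small enough $\zeta$.

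For the uniform bound we take a median of shifted copies, in the spirit of \cite{LSYZ21}. Let $\zeta=1/(2d+1)$, and run $2d+1$ copies of the network, where copy $j\in\{0,\dots,2d\}$ uses $\lfloor2^sx_i+j\zeta\rfloor$. Each coordinate is exceptional for at most one copy. Thus at least $d+1$ copies have error at most $\eta$, and so does the median. A sorting network of $\min$ and $\max$ gates computes the median with $O(d^2)$ parameters. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

Let $V$ consist of the inputs, the outputs, and the at most $\sqrt P$ hidden neurons of fan-in at least $\sqrt P$. Fix a layer $\ell$. By repeated use of Lemma~\ref{lem:formula}, each bit of layer $\ell-1$ is a formula of size at most $m=\lceil(f\beta)^{\alpha L}\rceil$ in the bits of the neurons of $V$ in layers before $\ell$. There are at most $\beta(d+\sqrt P)$ such bits. The pre-activations of the neurons of $V$ in layer $\ell$ thus form a system of at most $q+\sqrt P$ sums with $\beta P$ terms. By Theorem~\ref{thm:sums} with $T=\lfloor\sqrt P\rfloor$, they are computed with $\Oh(\beta^2m^2(\sqrt P+D))$ parameters, and with depth and bit complexity $\Oh(\beta m\sqrt P)$. Apply Lemma~\ref{lem:assemble}. \qed

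\end{document}
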